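# A Short Proof of Spirtes's Preservation Theorems for Causal Graphs with Latent Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Spirtes (1991) showed that the presence or absence of a causal path can sometimes be inferred from conditional independence, however many variables are unmeasured. Given the exact d-separation relations among the observed vertices of a finite directed acyclic graph, his Causal Inference Algorithm returns a partially oriented graph. A directed path in that graph guarantees a causal path, and the lack of a semi-directed path rules one out. We give a short proof of this result from the definition of d-separation. The orientation rules reduce to one lemma about ordinary connectivity in a subgraph of the causal graph, so no theory of separation in inducing path graphs or ancestral graphs is needed. The same method shows that the Fast Causal Inference Algorithm has the same output, when it is taken as in Spirtes's main text and its Possible-D-SEP sets are fixed before the second round of deletions.

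## 1. Introduction

An investigator who cannot experiment must learn about causes from statistical dependence, and can seldom be sure of having measured every common cause. The main result of Spirtes (1991) is that some causal conclusions survive this ignorance. His Theorem 2 gives a condition under which A must be a cause of B, and his Theorem 3 a condition under which it cannot be. His Theorem 4 transfers both to the Fast Causal Inference Algorithm.

The original argument has twenty-one lemmas. Much of it goes into translating paths between the causal graph and a second graph over the observed variables, and into tracking colliders when paths are joined. We will prove the same theorems with six short lemmas and no imported results. For each separating set we pass to a subgraph in which d-connection is plain connectivity. Paths in that subgraph can be joined without checking anything at the junctions.

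The assumptions are those of the original: the causal graph is finite and acyclic, there is no selection bias, and the independence facts are known exactly. Section 5 says how we read the algorithms where the original is ambiguous. Theorems keep Spirtes's numbers, while the lemmas are numbered in the order of our Appendix, which contains all of the proofs.

## 2. Directed Acyclic Graphs

Fix a finite directed acyclic graph G and a set **O** of **observed** vertices. The other vertices are **latent**. An edge A → B is **out of** A and **into** B. A is an **ancestor** of B if A = B or G has a directed path from A to B. We write An(**S**) for the set of ancestors of members of **S**, and An(A,B) for An({A,B}). Ancestry always refers to G.

A **walk** may traverse edges in either direction and may repeat vertices. A **path** is a walk without repetitions. U(A,B) is the part of U between A and B. An interior occurrence of a vertex on a walk is a **collider** if both of its edges are into it, and a **non-collider** otherwise. By moving along a walk in the direction of the arrows for as long as possible, we see that

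> (F) every vertex on a walk is an ancestor of an endpoint or of a collider.

Let X and Y be distinct vertices outside **S**. A path between them **d-connects** them given **S** if its colliders are in An(**S**) and its non-colliders are outside **S**. For observed X and Y, we say that **S separates** them if **S** ⊆ **O**∖{X,Y} and no path d-connects them given **S**. Distinct observed vertices that no set separates are **inseparable**.

Under the Markov and Faithfulness conditions, separation coincides with conditional independence among the observed variables. Probability plays no further part.

## 3. Pruned Graphs

The **pruned graph** H(X,Y,**S**) has vertex set An({X,Y} ∪ **S**). Its edges are the edges of G among these vertices that are not out of a member of **S**. The following criterion is known (Darwiche 2009).

**Lemma 1:** Distinct vertices X and Y outside **S** are d-connected given **S** if and only if a walk joins them in H(X,Y,**S**).

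## 4. Inducing Paths

A path between distinct observed vertices A and B is **inducing** if its observed interior vertices are colliders and its colliders are in An(A,B). The next theorem is due to Verma and Pearl (1990).

**Theorem 1:** Distinct observed vertices are inseparable if and only if an inducing path joins them.

Write **A ⇒ B** if there is an inducing path between A and B, and every such path begins with an edge out of A. This implies that A is an ancestor of B (Lemma 2). Our main tool is the following.

**Lemma 3:** Suppose **S** separates X and Y. Let X = V₀, …, Vₙ = Y be observed vertices in An({X,Y} ∪ **S**), each inseparable from the next. Then some Vᵢ in **S** satisfies Vᵢ ⇒ Vᵢ₋₁ or Vᵢ ⇒ Vᵢ₊₁.

## 5. Partially Oriented Inducing Path Graphs

Both algorithms build a graph over **O** in which each end of an edge carries a tail, an arrowhead, or a circle meaning "undecided". The symbol ∗ stands for any of the three. A vertex may also be **marked as a non-collider** between two of its neighbors. Whenever the edge between X and Y is deleted, the separating set responsible is stored as **D**(X,Y) = **D**(Y,X).

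Let X = V₀, …, Vₙ = C be a path in this graph, with n ≥ 2, and let Y be a vertex not on it. Put A = Vₙ₋₁. Then **X discriminates C between A and Y** if Y is adjacent to V₁, …, Vₙ but not to X, and for each 0 < i < n we have Vᵢ₋₁ ∗→ Vᵢ and either

1. Vᵢ ←∗ Vᵢ₊₁ and Vᵢ → Y, or
2. Vᵢ → Vᵢ₊₁ and Vᵢ ←∗ Y.

This is Spirtes's discriminating vertex. He defines it for fully oriented graphs. In a partially oriented graph we require the displayed marks to be present, as his proof does. He also takes X as close to A as possible, which has no effect on the output (see the proof of Theorem 4).

### Orientation Procedure

Put circles at all ends, and apply R0 wherever possible.

- **R0.** If B is adjacent to the non-adjacent vertices A and C, and B ∉ **D**(A,C), orient A ∗→ B ←∗ C.

Then apply the following rules until nothing changes.

- **R1.** If A ∗→ B, a third vertex C is adjacent to B but not to A, and the edge between B and C has no arrowhead at B, orient B → C.
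- **R2.** If A and B are adjacent and there is a directed path from A to B, orient A ∗→ B.
- **R3.** If X discriminates C between A and Y, mark C as a non-collider between A and Y when C ∈ **D**(X,Y). Otherwise orient A ∗→ C ←∗ Y.
- **R4.** If A ∗→ C and C is marked as a non-collider between A and Y, orient C → Y.

### Causal Inference Algorithm

Starting from the complete graph over **O**, delete every edge whose endpoints some set separates. Then run the orientation procedure. The result is the **partially oriented inducing path graph** of G over **O**.

### Fast Causal Inference Algorithm

1. Starting from the complete graph over **O**, test adjacent pairs on subsets of their current neighbors, in order of size. Delete an edge when a separating set is found.
2. Put circles at all ends and apply R0. Call the result F.
3. For each A, let **Possible-D-SEP**(A) be the least set **P** that contains A and its neighbors in F, and contains Y whenever there are distinct X and Z in **P** such that, in F,
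   - (i) Z ∗→ X ←∗ Y, with Z and Y non-adjacent, or
   - (ii) Y is adjacent to both X and Z.
4. Delete each remaining edge whose endpoints A and B are separated by a subset of **Possible-D-SEP**(A) or of **Possible-D-SEP**(B).
5. Run the orientation procedure.

Two details matter. First, the sets in step 3 are computed in the fixed graph F, as in Spirtes's Lemma 21. In Kłopotek's (2018) example of a failure of the later book version, they are recomputed as edges are deleted.

Second, step 5 follows Spirtes's main text. His appendix restates R0 so that it fires whenever no set of neighbors of A or C that contains B separates A and C. Theorem 3 is false for that variant, as Section A.5 shows.

## 6. Preservation Theorems

Let G be a finite directed acyclic graph and **O** any set of its vertices. Let π be the output of the Causal Inference Algorithm on the true separation relations. A path from A to B in π is **directed** if each edge has a tail at its end nearer A and an arrowhead at the other. It is **semi-directed** if no edge has an arrowhead at its end nearer A.

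**Theorem 2:** If π contains a directed path from A to B, so does G.

**Theorem 3:** For observed A and B, if π contains no semi-directed path from A to B, then G contains no directed path from A to B.

**Theorem 4:** On the same input, the Fast Causal Inference Algorithm of Section 5 also outputs π, whichever separating sets are stored and in whatever order R1–R4 are applied.

We also recover the full meaning that Spirtes gives to the edges.

**Corollary:** A and B are adjacent in π if and only if an inducing path joins them. If A ∗→ B in π, every such path is into B. If A → B in π, every such path is also out of A.

For example, suppose the empty set separates X and Z, the set {B} separates each of them from C, and B is inseparable from all three. Lemma 3 applied to X, B, Z shows that B ∉ An(X,Z), so B causes neither X nor Z. Applied to X, B, C, it gives B ⇒ X or B ⇒ C. Hence B causes C, whatever latent variables there are.

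## 7. Open Questions

We prove that the marks in π are true, and make no claim that every identifiable mark is found. Zhang (2008) proved completeness for a larger set of rules, using ancestral graphs. We leave open whether pruned graphs also shorten that proof.

## 8. Historical Note

The algorithms and Theorems 2–4 are from Spirtes (1991) and were developed in Spirtes, Glymour and Scheines (1993). The original proof first shows that G and its inducing path graph have the same separation relations over **O**. It then goes through the orientation rules twice, once for Theorem 2 and again for Theorem 3.

Spirtes, Meek and Richardson (1999) read an arrowhead as a denial of ancestry. We borrow that reading, which allows a single pass. The now standard treatment (Zhang 2008) uses maximal ancestral graphs, and so rests on Richardson and Spirtes's (2002) theorem that these preserve separation.

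The closest and simplest earlier argument we know is that of Claassen and Heskes (2011), which also reasons about ancestry in G. It uses two rules about minimal dependence and independence (their Lemma 2), and a third for discriminating paths (their Lemma 4, a relative of our Lemma 3). Here one connectivity lemma does the work that R0–R4 require of those three. It also yields more of what Spirtes's statement needs:

- Separating sets need not be minimal.
- A tail gives A ⇒ B, which is stronger than ancestry.
- Discriminating paths may contain non-colliders.

Claassen and Heskes take the adjacency search as given, whereas Lemma 6 proves it correct.

Related soundness results appear in Colombo, Maathuis, Kalisch and Richardson (2012) and in the lecture notes of Forré and Mooij, whose proofs we have not compared with ours line by line. Meek and Sadeghi (2026) give an algorithm for a wider class of graphs. These later works, like that of Claassen and Heskes, cover selection bias, which we do not.

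Several of our devices are old. Lemma 1 is Darwiche's pruning test, a form of the moralization criterion of Lauritzen, Dawid, Larsen and Leimer (1990). The rerouting in its proof, the joining of inducing paths, and the collider-or-triangle induction in Lemma 6 have counterparts in Spirtes's Lemmas 2, 9 and 21. The detours in Lemma 6 are familiar from treatments of d-separation by walks, such as Shachter (1998). Our contribution is the route through Lemmas 3 and 4, and the direct construction of the separating set in Lemma 6, which dispenses with the theory of D-SEP sets.

## References

T. Claassen and T. Heskes, "A Logical Characterization of Constraint-Based Causal Discovery", *Uncertainty in Artificial Intelligence*, 2011. arXiv:1202.3711.

D. Colombo, M. Maathuis, M. Kalisch and T. Richardson, "Learning High-Dimensional Directed Acyclic Graphs with Latent and Selection Variables", *Annals of Statistics*, 40, 2012.

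A. Darwiche, *Modeling and Reasoning with Bayesian Networks*, Cambridge University Press, 2009.

P. Forré and J. Mooij, *A Mathematical Introduction to Causality*, lecture notes, University of Amsterdam.

M. Kłopotek, "Too Fast Causal Inference under Causal Insufficiency", arXiv:1806.00352, 2018.

S. Lauritzen, A. Dawid, B. Larsen and H.-G. Leimer, "Independence Properties of Directed Markov Fields", *Networks*, 20, 1990.

C. Meek and K. Sadeghi, "Characterizing and Identifying Separable Graphical Models", arXiv:2607.01057, 2026.

T. Richardson and P. Spirtes, "Ancestral Graph Markov Models", *Annals of Statistics*, 30, 2002.

R. Shachter, "Bayes-Ball: The Rational Pastime", *Uncertainty in Artificial Intelligence*, 1998.

P. Spirtes, "Building Causal Graphs from Statistical Data in the Presence of Latent Variables", Report CMU-PHIL-23, Carnegie Mellon University, 1991.

P. Spirtes, C. Glymour and R. Scheines, *Causation, Prediction, and Search*, Springer, 1993.

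P. Spirtes, C. Meek and T. Richardson, "An Algorithm for Causal Inference in the Presence of Latent Variables and Selection Bias", in *Computation, Causation, and Discovery*, AAAI Press, 1999.

T. Verma and J. Pearl, "On Equivalence of Causal Models", Technical Report R-150, University of California at Los Angeles, 1990.

J. Zhang, "On the Completeness of Orientation Rules for Causal Discovery in the Presence of Latent Confounders and Selection Bias", *Artificial Intelligence*, 172, 2008.

# Appendix

## A.1 Pruned Graphs

**Lemma 1:** Distinct vertices X and Y outside **S** are d-connected given **S** if and only if a walk joins them in H = H(X,Y,**S**).

Proof. A d-connecting path has no edge out of **S**, and by (F) its vertices are in An({X,Y} ∪ **S**). So it lies in H.

Conversely, take a path U from X to Y in H with the fewest colliders. Its non-colliders are outside **S**. Suppose a collider C is outside An(**S**). Then there is a directed path Q from C to an endpoint, say X. Q avoids **S**, so it lies in H. Let T be the last vertex of Q on U(C,Y). Going backward along Q from X to T, and then along U to Y, gives a path in H. Its colliders are colliders of U beyond T, so it has fewer than U, a contradiction. Hence U is d-connecting. Q.E.D.

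## A.2 Inducing Paths

**Lemma 2:** Let A and B be distinct observed vertices.

(a) A path between them is inducing if and only if it lies in An(A,B) and has no edge out of **O**∖{A,B}. Hence erasing loops from a walk with these two properties leaves an inducing path.

(b) If an inducing path between them is out of A, then A ∈ An(B).

Proof. Part (a) follows from the definition and (F). For (b), follow the arrows from A. We reach either B or a collider. Such a collider is not an ancestor of A, by acyclicity, so it is an ancestor of B. Q.E.D.

**Theorem 1:** Distinct observed vertices A and B are inseparable if and only if an inducing path joins them.

Proof. By Lemma 2(a), an inducing path lies in H(A,B,**S**) for every **S** ⊆ **O**∖{A,B}. For **S** = (**O** ∩ An(A,B))∖{A,B}, every path from A to B in H(A,B,**S**) is inducing. Both directions now follow from Lemma 1. Q.E.D.

**Lemma 3:** Suppose **S** separates X and Y. Let X = V₀, …, Vₙ = Y be observed vertices in An({X,Y} ∪ **S**), each inseparable from the next. Then some Vᵢ in **S** satisfies Vᵢ ⇒ Vᵢ₋₁ or Vᵢ ⇒ Vᵢ₊₁.

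Proof. Suppose not. Take two consecutive vertices and name them A and B so that B ∉ An(A). By Theorem 1 there is an inducing path between them. If A ∈ **S**, then A ⇒ B fails, so we can choose the path not to be out of A. By Lemma 2(b) it is not out of B. By Lemma 2(a) it therefore lies in H(X,Y,**S**). These paths together join X to Y in H(X,Y,**S**), contrary to Lemma 1. Q.E.D.

## A.3 Partially Oriented Inducing Path Graphs

The case n = 1 of the next lemma handles R0 and R1. The case n ≥ 2 handles R3.

**Lemma 4:** Suppose **S** separates X and Y. Let X = V₀, …, Vₙ, Y be distinct observed vertices, with n ≥ 1, such that

- for 0 < i ≤ n, Vᵢ is inseparable from Vᵢ₋₁ and from Y;
- for 0 < i < n, Vᵢ is not an ancestor of Vᵢ₋₁, and is an ancestor of exactly one of Vᵢ₊₁ and Y.

Put A = Vₙ₋₁ and C = Vₙ. If C ∈ **S**, then C ⇒ A or C ⇒ Y. If C ∉ **S**, then C ∉ An(A,Y).

Proof. Let **K** = An({X,Y} ∪ **S**). Let m ≥ 1 be least such that m = n or Vₘ ∉ An(Y). For 0 < i < m, Vᵢ is an ancestor of Y, so it is in **K** and is an ancestor of neither Vᵢ₋₁ nor Vᵢ₊₁. By Lemma 2(b), no such Vᵢ can be the vertex that Lemma 3 supplies for the sequence V₀, …, Vₘ, Y. Therefore

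> (†) if Vₘ ∈ **K**, then Vₘ ∈ **S**, and Vₘ ⇒ Vₘ₋₁ or Vₘ ⇒ Y.

If m = n, both claims follow from (†), because **K** includes **S** and An(A,Y).

If m < n, then Vₘ is an ancestor of neither Vₘ₋₁ nor Y, so Vₘ ∉ **K** by (†). Whenever Vᵢ ∉ **K** and i < n, the vertex Vᵢ is not an ancestor of Y. It is then an ancestor of Vᵢ₊₁, and so Vᵢ₊₁ ∉ **K**. It follows that C ∉ **K** and A ∈ An(C). Thus C ∉ **S** and C ∉ An(Y), and by acyclicity C ∉ An(A). Q.E.D.

**Lemma 5:** Run the orientation procedure on the graph whose edges are the inseparable pairs, with any choice of separating sets **D**. Every mark placed is true in the following sense:

- an arrowhead at B on the edge between A and B means B ∉ An(A);
- a tail at A on that edge means A ⇒ B;
- a non-collider mark at C between A and Y means C ⇒ A or C ⇒ Y.

Proof. If A ⇒ B, then A ∈ An(B) and hence B ∉ An(A). So a true tail justifies an arrowhead at the other end of its edge, and excludes one at its own end. In particular, true marks never overwrite one another. We use induction on the number of rule applications.

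R0. Apply Lemma 4 to A, B, C, with n = 1.

R1. R0 put no arrowhead at B on the edge to C, so B ∈ **D**(A,C). Lemma 4 gives B ⇒ A or B ⇒ C, and A ∗→ B excludes the first.

R2. The tails on the path give A ∈ An(B), so B ∉ An(A).

R3. The marks in the definition of discrimination are true, and they give the hypotheses of Lemma 4 with **S** = **D**(X,Y). Its two conclusions are the two outcomes of the rule.

R4. We have C ⇒ A or C ⇒ Y, and A ∗→ C excludes the first. Q.E.D.

**Theorem 2:** If π contains a directed path from A to B, so does G.

Proof. By Lemmas 5 and 2(b), each vertex on the path is an ancestor of the next. Q.E.D.

**Theorem 3:** For observed A and B, if π contains no semi-directed path from A to B, then G contains no directed path from A to B.

Proof. Suppose G has such a path, and list its observed vertices in order. The segment between two consecutive ones is an inducing path, so they are adjacent in π by Theorem 1. The earlier is an ancestor of the later, so by Lemma 5 their edge has no arrowhead at the earlier. The list is therefore a semi-directed path. Q.E.D.

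The Corollary is immediate from Theorem 1 and Lemmas 5 and 2(b).

## A.4 The Fast Algorithm

Of step 1 we use only that each pair non-adjacent in F has a stored separating set.

**Lemma 6:** Let **P** = **Possible-D-SEP**(A). If some set separates A and B, then so does **S** = (**P** ∩ An(A,B))∖{A,B}.

Proof. Suppose **S** does not separate them. By Lemma 1, a path joins A to B in H = H(A,B,**S**), whose vertex set is An(A,B). At each latent collider insert a detour: follow a directed path toward A or B as far as the first observed vertex, and return the same way. The added edges are out of latent vertices, so they lie in H. Thus H contains a walk from A to B with no latent collider.

Let U be a shortest such walk. No observed vertex occurs twice on U, since the part between two occurrences could be cut out. Let A = W₀, …, Wᵣ = B be its observed vertices in order. Each U(Wᵢ₋₁,Wᵢ) has a latent interior and no collider, so by (F) it lies in An(Wᵢ₋₁,Wᵢ). By Lemma 2(a) and Theorem 1, Wᵢ₋₁ and Wᵢ are inseparable, and hence adjacent in F.

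We show by induction that every Wᵢ is in **P**. This holds for W₀ and W₁. Suppose it holds for Wᵢ₋₁ and Wᵢ, where 0 < i < r. Then Wᵢ ∈ **S**, so no edge of U is out of Wᵢ.

Case 1: Wᵢ₋₁ and Wᵢ₊₁ are adjacent in F. Then Wᵢ₊₁ ∈ **P** by clause (ii).

Case 2: They are not adjacent, and **T** is their stored separating set. If Wᵢ were in **T**, then U(Wᵢ₋₁,Wᵢ₊₁) would lie in H(Wᵢ₋₁,Wᵢ₊₁,**T**), contrary to Lemma 1. So R0 oriented Wᵢ₋₁ ∗→ Wᵢ ←∗ Wᵢ₊₁ in F, and Wᵢ₊₁ ∈ **P** by clause (i).

Hence every observed interior vertex of U is in **S**, and U has no edge out of **O**∖{A,B}. By Lemma 2(a) and Theorem 1, A and B are inseparable, contrary to hypothesis. Q.E.D.

**Theorem 4:** The two algorithms of Section 5 have the same output, whichever separating sets are stored and in whatever order R1–R4 are applied.

Proof. By Lemma 6, both algorithms begin the orientation procedure with the inseparable pairs as their edges, so Lemma 5 applies to both. By Lemma 4, the vertex tested in R0 or R3 belongs to the stored set exactly when it is an ancestor of one of its two neighbors in the triple being oriented. The outcome thus depends only on that triple, and not on the stored set or the discriminating vertex.

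Every premise of R1–R4 concerns adjacency or asserts that marks are present, except the premise of R1 that there is no arrowhead at B. When R1 applies we have B ⇒ C, so by Lemma 5 no run ever places that arrowhead. By induction along one run, each rule it applies is therefore applicable, with the same outcome, at the end of any other run. The resulting marks must already be present there. So all runs end with the same marks. Q.E.D.

## A.5 The Variant of R0

This example justifies our choice of the main-text algorithm and is not used in the proofs. Let L and M be the only latent vertices, and let G have the edges

X ← L → U ← Z → W ← M → Y,  U → Y,  W → X,  X ← B → Y.

A set separating X and Y must contain B, U and W, because of the paths X ← B → Y, X ← L → U → Y and X ← W ← M → Y. The first displayed path then forces it to contain Z. The set {B,U,W,Z} does separate X and Y.

However, {W} separates Z from X, and {U} separates Z from Y. So no set of neighbors of X or Y separates X and Y, and the variant orients X ∗→ B ←∗ Y. B has no other neighbors and lies in no triangle, so these arrowheads remain. There is then no semi-directed path from B to X, although B → X in G.
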